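# Curves of Nash equilibria in the harmonic subspace of finite games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's polynomial formula for the projection onto potential games [13] attaches a function to every finite game, potential or not. We ask at which mixed profiles this function gives every unilateral payoff change exactly. These profiles are the Nash equilibria of the harmonic projection of the game, so the problem is to describe all equilibria of harmonic games. Let player $i$ have $d_i+1\ge2$ strategies, and put $d=\sum_i d_i$. We show that a harmonic game with a unique equilibrium exists iff $d$ is even and $2d_i\le d$ for all $i$. Whenever $2d_i\le d$ for all $i$, the equilibria of a generic harmonic game lie on a smooth, possibly empty curve, apart from one isolated point when $d$ is even. The curve has degree $D-(-1)^d$, where $D$ is the McKelvey–McLennan number, and all points of a hyperplane section can be equilibria. For $n\ge3$ players with two strategies each, a generic harmonic game has at most $nD_{n-1}$ arcs of equilibria, where $D_n$ is the derangement number, and this bound is attained. In the same setting, the maximal number of closed loops of equilibria is $\Theta(n\cdot n!)$.

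## 1. Introduction

Candogan et al. [3] decompose a finite game into potential, nonstrategic and harmonic parts. Zhang [13] expresses the corresponding projections, for the conventional inner product, as explicit polynomials. For a potential game his formula returns a potential function. He observes that it returns a function $\phi_u$ for every other game $u$ as well, and asks what that function means.

Although $\phi_u$ is in general not a potential, it may behave like one at particular mixed profiles. We call $\phi_u$ *exact at $x$* if

$$c_i(s,x^{-i})-c_i(x)=\phi_u(s,x^{-i})-\phi_u(x)\quad\text{for every player } i \text{ and every strategy } s \text{ of } i,$$

where $c_i$ is the expected payoff of player $i$. Our question is: **where is $\phi_u$ exact?** It is exact precisely at the Nash equilibria of the harmonic projection of $u$ (Proposition 3.2). Hence we have to describe all equilibria of a harmonic game.

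It is known that the uniformly mixed profile is one of them, and that generically none is pure [3, 13]. Candogan et al. also treat two-player games, where the equations are linear, and prove generic uniqueness when both players have equally many strategies. For more players, recent work concerns convergence of learning to equilibrium [6, 7], and [6, Appendix A.4] gives three-player examples with a continuum of equilibria. We know of no general description or count for three or more players. The classical counts do not supply one. McKelvey and McLennan [8] find the maximal number $D$ of regular completely mixed equilibria of a game, but the equilibrium equations of a harmonic game are always dependent.

In this paper we determine the numbers of strategies for which uniqueness is possible (Theorem 4.1), the generic shape of the equilibrium set (Theorem 4.2), and the degree of the resulting curve (Theorem 4.3). We then prove the harmonic counterpart of the McKelvey–McLennan theorem (Theorem 5.3). It follows that generic uniqueness holds only in the case found in [3]. For games with two strategies per player, we find the exact maximal number of arcs of equilibria (Theorem 5.5) and the maximal number of loops up to an asymptotic factor of six (Theorem 5.6). With many such players, a generic harmonic game can have more components of equilibria than any generic game of the same size has equilibria.

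The upper bounds use a subbundle of the vector bundle of Abo, Portakal and Sodomaco [2]. Degree and genus computations for a curve arising from a different solution concept appear in [10]. The key tool for the lower bounds is an inductive construction of harmonic games whose equations have many real solutions (Proposition 5.1). It borrows products of linear forms from [8], and separation of scales from patchworking [12].

Section 2 collects the standard results that we use, and Section 3 translates harmonic games into polynomial vector fields. Section 4 describes the equilibrium set. Section 5 contains the real constructions and examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations

- $[1,m]=\{1,\dots,m\}$.
- $(k_1,\dots,k_n)$: the *format*, that is, the numbers of strategies. Always $n\ge2$ and $k_i\ge2$.
- $d_i=k_i-1$ and $d=\sum_i d_i$. The format is *balanced* if $2d_i\le d$ for all $i$, and *binary* if all $k_i=2$.
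- $A_1,\dots,A_n$: a partition of $[1,d]$ with $|A_i|=d_i$. We write $p(a)=i$ for $a\in A_i$. The variables $y_a$, $a\in A_i$, form *block $i$*.
- $D$: the number of maps $w:[1,d]\to[1,n]$ with $w(a)\ne p(a)$ for all $a$ and $|w^{-1}(i)|=d_i$ for all $i$.
- $D_n$: the number of derangements of $n$ objects, which is $D$ for the binary format. Recall that $D_n=nD_{n-1}+(-1)^n\sim n!/e$.
- $\Lambda=D-(-1)^d$.
- *Generic*: outside a proper algebraic subset of the vector space in question.

In a balanced format we number the variables so that $p(a)\ne p(a+1)$ for all $a$. To do so, take the blocks in decreasing order of size, and fill first the odd positions and then the even ones. In the binary format we take $p(a)=a$.

### 2.2 Multi-affine systems

A polynomial is *multi-affine* if it is affine in each block. We give each such polynomial $P$ a *type* $\tau(P)\subset[1,n]$ containing all blocks on which it depends. It is homogenized to degree one in each block of its type. A *form of player $i$* is a polynomial of type $\{i\}$.

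Suppose that there are $m$ variables, $m_i$ of them in block $i$. An *assignment* of a list $\mathcal L$ of $m$ polynomials is a map $w:\mathcal L\to[1,n]$ with $w(P)\in\tau(P)$ and $|w^{-1}(i)|=m_i$. Let $B(\mathcal L)$ be the number of assignments.

**Proposition 2.1** (Bézout; see [9]). *The list $\mathcal L$ has at most $B(\mathcal L)$ isolated common zeros in $\prod_i\mathbb P^{m_i}$.*

A zero of a system is *regular* if the Jacobian has full row rank there. By the implicit function theorem, regular real zeros of a square system persist under small perturbations. So do closed curves of regular real zeros of $m-1$ equations in $m$ variables.

### 2.3 Vector bundles and real curves

**Proposition 2.2** ([4, Chapter 5]). *If a finite-dimensional space of sections generates a vector bundle on a smooth complex variety, then its generic member is transverse to the zero section. On a smooth projective variety of dimension $r$, a transverse section of a rank $r$ bundle $\mathcal F$ has $\int c_r(\mathcal F)$ zeros.*

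**Proposition 2.3** (Harnack–Klein; see [5]). *The real locus of a smooth irreducible projective curve of genus $g$ has at most $g+1$ connected components.*

## 3. Finite games and harmonic fields

Consider a game with strategy sets $S^i=[1,k_i]$ and payoffs $c_i$ on $S=\prod_iS^i$. Identify $A_i$ with the first $d_i$ strategies of player $i$. For a mixed profile $x$ and $a\in A_i$ put

$$y_a=x_i(a)-\frac1{k_i},\qquad v_a(y)=c_i(a,x^{-i})-c_i(k_i,x^{-i}).$$

The mixed profiles form a polytope $K\subset\mathbb R^d$. The uniformly mixed profile $x^*$ is the interior point $0$. Taking expectations identifies functions on $S$ with multi-affine polynomials in $y$.

We call $v=(v_a)$ the *field* of the game. Each $v_a$ is multi-affine of type $[1,n]\setminus\{p(a)\}$. Every such tuple is the field of a game, namely $c_i=\sum_{a\in A_i}y_av_a$.

By [13, Theorem 4.16], a game is harmonic iff $\sum_i\big(c_i(x)-c_i(x_i^*,x^{-i})\big)=0$ for all $x$. The $i$-th summand is $\sum_{a\in A_i}y_av_a$, so the condition reads

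$$\sum_{a=1}^d y_av_a(y)\equiv0. \tag{1}$$

This is the variational characterization of [7]. We call such fields *harmonic*. Three consequences of (1) will be used repeatedly.

- We have $v(0)=0$. The Jacobian $M$ of $v$ at $0$ is skew-symmetric with zero diagonal blocks, and every such matrix occurs.
- Where $y_a\ne0$, the equation $v_a=0$ follows from the others. At such a zero, row $a$ of the Jacobian is a combination of the other rows.
- The field $v(\lambda y)$ is harmonic too. Hence any bounded set of real zeros can be *rescaled* into the interior of $K$.

The following indifference property goes back to [3].

**Proposition 3.1.** *The Nash equilibria of a harmonic game are the zeros of its field in $K$.*

*Proof.* At a zero all players are indifferent, so it is an equilibrium. At an equilibrium each term $c_i(x)-c_i(x^*_i,x^{-i})$ is nonnegative, and these terms sum to zero. So $x_i^*$ is a best reply for every $i$. It has full support, hence $v=0$. ∎

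In the notation of [13, Theorems 5.6 and 5.7], $\phi_u=XP_N^Tu$, and the projection of $u$ onto the harmonic subspace is $u_H=u-P_N\phi_u$. Here $P_N\phi$ is the game in which player $i$ receives $\phi$ minus its average over $S^i$.

**Proposition 3.2.** *The function $\phi_u$ is exact at $x$ iff $x$ is a Nash equilibrium of $u_H$.*

*Proof.* In $u_H$, player $i$ receives $c_i-\phi_u$ plus a term independent of her own strategy. Thus exactness at $x$ means that the field of $u_H$ vanishes there. Apply Proposition 3.1. ∎

The projection $u\mapsto u_H$ is linear and onto. Therefore every statement below about generic harmonic games, or open sets of them, is also a statement about exactness for generic games, or open sets of games.

**Remark 3.1.** The weighted harmonic games of [1, 3, 7] also satisfy (1), after the payoffs are multiplied by positive constants and the origin is moved to another interior point of $K$. For fixed weights, the results of Sections 4 and 5 hold for them with the same proofs.

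## 4. Equilibrium sets of harmonic games

### 4.1 Uniqueness

**Theorem 4.1.**

1. *If $d$ is odd, every harmonic game has a connected set of equilibria that contains $0$ and meets the boundary of $K$.*
2. *If $2d_i>d$ for some $i$, the equilibrium set of every harmonic game contains the intersection of $K$ with a linear subspace of dimension $2d_i-d$.*
3. *If $d$ is even and the format is balanced, a nonempty open set of harmonic games has a unique equilibrium.*

*Proof.* (1) Suppose that the component of $0$ in the compact equilibrium set misses $\partial K$. Then it lies in a relatively open and closed subset that misses $\partial K$. Hence there is an open set $\Omega\ni0$, with closure in the interior of $K$, such that $v\ne0$ on $\partial\Omega$. Since $v(y)\perp y$, neither homotopy $(1-t)v(y)\pm ty$ vanishes on $\partial\Omega$. So the Brouwer degree of $v$ on $\Omega$ equals both $1$ and $(-1)^d$, a contradiction. This is the usual proof of the hairy ball theorem.

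(2) Set all variables outside block $i$ to zero. Then $v_a=v_a(0)=0$ for $a\in A_i$. The other $d-d_i$ equations are linear and homogeneous in $d_i$ unknowns.

(3) Pair the indices as $(1,2),(3,4),\dots$, and put $v^0_{2j-1}=y_{2j}$ and $v^0_{2j}=-y_{2j-1}$. This field is harmonic, and $|v^0(y)|=|y|$. Every nearby harmonic field vanishes at $0$, and so satisfies $|v(y)-v^0(y)|\le|y|/2$ on $K$. Its only zero in $K$ is therefore $0$. ∎

### 4.2 Generic harmonic games

Embed $\mathbb C^d$ in $\mathbb P=\prod_i\mathbb P^{d_i}$, and regard the $y_a$ as homogeneous coordinates. Let $h_i$ be the hyperplane class of factor $i$, and put $H=\sum_ih_i$. As in [2], a field is a section of

$$\mathcal E=\bigoplus_{a=1}^d\mathcal O(H-h_{p(a)}).$$

The map $\sigma:\mathcal E\to\mathcal O(H)$, $(v_a)\mapsto\sum_a y_av_a$, is onto except at $0$. So $\mathcal F=\ker\sigma$ is a bundle of rank $d-1$ on $\mathbb P\setminus\{0\}$, and harmonic fields are sections of it.

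**Theorem 4.2.** *A generic harmonic game has the following properties.*

1. *If $2d_i>d$ for some $i$, its equilibrium set is the intersection of $K$ with a linear subspace of dimension $2d_i-d$.*
2. *If the format is balanced, the zero set of $v$ in $\mathbb P$ is a smooth, possibly empty curve $C$, together with the isolated point $0$ when $d$ is even. When $d$ is odd, $0\in C$. The derivative of $v$ has rank $d-1$ along $C$, and $C\cap\{y_d=0\}$ is finite.*
3. *In the balanced case, $C\cap K$ is a finite disjoint union of smooth arcs and loops. At each endpoint of an arc exactly one strategy of one player is unused. All other points of $C\cap K$ are completely mixed.*

*Proof.* Suppose that $p(a)\ne p(b)$, and let $\mu$ be multi-affine in the remaining blocks. Then

$$v_a=y_b\mu,\qquad v_b=-y_a\mu,\qquad v_c=0\quad(c\ne a,b) \tag{2}$$

is a harmonic field.

(1) By (2), $(v_a)_{a\in A_i}$ can be any tuple of multi-affine polynomials without constant term in the other $d-d_i$ variables. Since $d_i>d-d_i$, Proposition 2.2 shows that generically they vanish together only at the origin of $\mathbb C^{d-d_i}$. The remaining equations are then a generic linear system of $d-d_i$ equations in block $i$.

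(2) Let $L_i\subset\mathbb P$ be given by $y_a=0$ for all $a\notin A_i$, and put $U=\mathbb P\setminus\bigcup_iL_i$.

We claim that the fields (2) generate $\mathcal F$ on $U$. At any point we can choose $\mu\ne0$. So a covector $\lambda$ annihilating their values satisfies $\lambda_ay_b=\lambda_by_a$ whenever $p(a)\ne p(b)$. At a point of $U$ there are $y_a,y_b\ne0$ in different blocks. Every index lies outside the block of $a$ or outside that of $b$. Hence $\lambda$ is proportional to $y$, which proves the claim.

By Proposition 2.2, the zeros in $U$ form a smooth curve on which the derivative has rank $d-1$. The same proposition, applied to $U\cap\{y_d=0\}$, shows that only finitely many of them have $y_d=0$.

On $L_i$ the equations $v_b=0$, $b\notin A_i$, read $\sum_{a\in A_i}M_{ba}y_a=0$. This is a generic system of $d-d_i\ge d_i$ linear equations. So $0$ is the only zero on $L_i$.

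It remains to examine $0$. The pairing used in Theorem 4.1(3) shows that a generic $M$ has rank $2\lfloor d/2\rfloor$. If $d$ is even, $0$ is isolated. If $d$ is odd, let $\kappa$ span $\ker M$, and choose $a$ with $\kappa_a\ne0$. Since $\kappa$ also spans the left kernel, the rows $b\ne a$ of $M$ are independent. Near $0$ the equations $v_b=0$, $b\ne a$, therefore define a smooth curve with local coordinate $y_a$. On it $y_av_a=0$ by (1), and so $v_a=0$.

(3) Apply Proposition 2.2 to the parts in $U$ of the complex affine spans of the proper faces of $K$. The curve is transverse to the facets and misses the faces of codimension at least two. Thus $C\cap K$ is a compact one-dimensional manifold whose boundary is $C\cap\partial K$. ∎

### 4.3 Degree of the curve

**Theorem 4.3.** *For a generic harmonic game of balanced format, $H\cdot C=\Lambda$. In the binary format, $h_i\cdot C=D_{n-1}$ for each $i$, and $\Lambda=nD_{n-1}$.*

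*Proof.* Let $Y$ be a generic hypersurface of class $H$ or $h_i$. It is smooth, avoids $0$, and is transverse to $C$. So $v|_Y$ is a transverse section of $\mathcal F|_Y$, and $Y\cdot C=\int_Yc_{d-1}(\mathcal F|_Y)$.

Let $e_j$ be the $j$-th elementary symmetric polynomial in $h_{p(1)},\dots,h_{p(d)}$. On $Y$,

$$c(\mathcal F)=\frac{\prod_a(1+H-h_{p(a)})}{1+H}=\sum_{j=0}^d(-1)^je_j(1+H)^{d-1-j}.$$

The part of degree $d-1$ is $\Theta=\sum_{j=0}^{d-1}(-1)^je_jH^{d-1-j}$. Now

$$H\Theta=\prod_a(H-h_{p(a)})-(-1)^d\prod_ih_i^{d_i}.$$

The two products integrate over $\mathbb P$ to $D$ and $1$, respectively. Hence $H\cdot C=D-(-1)^d$. In the binary format $\Theta$ is symmetric in the $h_i$, so $h_i\cdot C=\Lambda/n=D_{n-1}$. ∎

## 5. Real equilibria on the curve

The degree counts complex points, and it is not clear that they can all be real. Products of linear forms serve this purpose in [8], but arbitrary products violate (1). We therefore build a harmonic field one variable at a time.

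### 5.1 Harmonic fields with many real zeros

Assume that the format is balanced. At *stage $m$* only $y_1,\dots,y_m$ are present. A form of a player who has no variable yet is a constant. A harmonic field of stage $m$ is a tuple $v_1,\dots,v_m$ of the usual types with $\sum_{a\le m}y_av_a\equiv0$.

A finite indexed family of real polynomials of stage $m$ is *split* if every subfamily $\mathcal L$ with $m$ members has $B(\mathcal L)$ distinct regular zeros in $\mathbb R^m$, at none of which another member of the family vanishes. This property survives small perturbations.

**Proposition 5.1.** *For every $m\in[1,d]$ and $R\ge1$ there are a harmonic field $v_1,\dots,v_m$ of stage $m$ and $R$ forms of each player such that $v_1,\dots,v_{m-1}$ and these forms make up a split family.*

*Proof.* We use induction on $m$, for all $R$ at once. For $m=1$ take $v_1=0$. Give player $p(1)$ the forms $y_1-j$, $j\in[1,R]$, and give the other players constant forms equal to $1$.

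*Construction.* Let $m\ge2$, $i=p(m)$ and $t=y_m$. Take a field $v'$ of stage $m-1$ with $R+m$ forms per player, and let $\mathcal S'$ be its split family. Keep $R$ forms of each player, and reserve the rest.

For each $b<m$ with $p(b)\ne i$, let $g_b$ be a product of reserved forms, one of each player other than $i$ and $p(b)$. No form is used twice.

List as $P'_1,\dots,P'_q$ the kept forms of player $i$, followed by the $v'_b$ with $p(b)\ne i$ in increasing order of $b$. Since $p(m-1)\ne i$, we have $P'_q=v'_{m-1}$, and all earlier $P'_j$ belong to $\mathcal S'$. Put $G_j=1$ if $P'_j$ is a form, and $G_j=g_b$ if $P'_j=v'_b$. For small $\varepsilon>0$ replace $P'_j$ by

$$P_j=P'_j+\varepsilon^{-j}\,t\,G_j.$$

Call the $P_j$ *moving*. The other kept forms and the $v'_b$ with $p(b)=i$ stay unchanged; call them *fixed*. All fixed members belong to $\mathcal S'$. Finally put

$$v_m=-\sum_{b<m,\ p(b)\ne i}\varepsilon^{-j(b)}y_bg_b,$$

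where $j(b)$ is the position of $v'_b$ in the list. The new field has the right types and is harmonic.

*Real zeros.* Let $\mathcal L$ be a subfamily of $m$ members of the new family, and choose a moving $P_j\in\mathcal L$. Substitute $t=\varepsilon^j\theta$, and multiply each $P_r$ with $r>j$ by $\varepsilon^{r-j}$. As $\varepsilon\to0$, the moving members tend to

$$P'_r\quad(r<j),\qquad P'_j+\theta G_j,\qquad \theta G_r\quad(r>j). \tag{3}$$

For every $P_r\in\mathcal L$ with $r>j$, choose one of the forms that make up $G_r$. No choice is possible if $G_r$ is the empty product. The chosen forms, the fixed members of $\mathcal L$, and the $P'_r$ with $P_r\in\mathcal L$ and $r<j$ form a subfamily $\mathcal L'\subset\mathcal S'$ with $m-1$ members.

Let $y'$ be one of its $B(\mathcal L')$ real zeros. Since $\mathcal S'$ is split, $G_j(y')\ne0$. Put $\theta=-P'_j(y')/G_j(y')$. If $j<q$, splitness also gives $\theta\ne0$.

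The point $(y',\theta)$ solves the limit system of $\mathcal L$. It is regular, because the Jacobian is block triangular and each $G_r$ in question has exactly one vanishing factor. So it persists for small $\varepsilon$.

The limit of a member outside $\mathcal L$ is either a member of $\mathcal S'\setminus\mathcal L'$, or $\theta G_r$ with $r>j$ and no chosen factor. In both cases it is nonzero at $(y',\theta)$.

The zeros obtained are distinct. For fixed $j$, different choices give different points $y'$, by splitness. For $j<q$ the coordinate $t$ has exact order $\varepsilon^j$, while for $j=q$ it is $O(\varepsilon^q)$.

*Counting.* Consider an assignment $w$ of $\mathcal L$. Only moving members can be assigned to $i$, and at least one is. Let $j$ be the largest index with $w(P_j)=i$. For $P_r\in\mathcal L$ with $r>j$, the player $w(P_r)\ne i$ selects one factor of $G_r$. Deleting $P_j$ then leaves an assignment of the resulting $\mathcal L'$. This procedure is reversible, so $B(\mathcal L)=\sum B(\mathcal L')$, summed over $j$ and the choices of factors. We have therefore found $B(\mathcal L)$ zeros.

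There are finitely many subfamilies, so one $\varepsilon$ works for all of them. ∎

**Proposition 5.2.** *In a balanced format there are a generic harmonic field and real forms $\ell_1,\dots,\ell_n$, one of each player, with the following properties. Each $\ell_i(0)$ is nonzero. The hyperplane $\{\ell_i=0\}$ meets $C$ transversally, and only in points of $\mathbb R^d$. At these points $y_d\ne0$, and no other $\ell_l$ vanishes.*

*Proof.* Apply Proposition 5.1 with $m=d$ and $R=1$. Perturb the field to make it generic. Then perturb the forms so that their hyperplanes are transverse to $C$ and avoid both $0$ and the finite set $C\cap\{y_d=0\}$.

Each point of $C\cap\{\ell_i=0\}$ has $y_d\ne0$. It is therefore an isolated solution of $v_1=\dots=v_{d-1}=\ell_i=0$ in $\mathbb P$. By Proposition 2.1, the real zeros supplied by splitness exhaust the isolated solutions. ∎

### 5.2 The sharp count

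**Theorem 5.3.** *Let the format be balanced. For a generic pair consisting of a harmonic game and a function $f:S\to\mathbb R$, at most $D-(-1)^d$ Nash equilibria give $f$ expected value zero. On a nonempty open set of pairs there are exactly $D-(-1)^d$ such equilibria, all completely mixed.*

*Proof.* A generic hypersurface $\{f=0\}$ has class $H$, avoids $0$, and is transverse to $C$. So Theorem 4.3 gives the upper bound.

For equality, take the data of Proposition 5.2 and put $f=\prod_i\ell_i$. This gives $\sum_ih_i\cdot C=\Lambda$ distinct regular real zeros of $v_1,\dots,v_{d-1},f$, all with $y_d\ne0$. Rescale them into the interior of $K$. They persist for all nearby pairs and are equilibria. For the generic pairs among these, the upper bound excludes any others. ∎

**Corollary 5.4.** *The uniformly mixed profile is the unique equilibrium of a generic harmonic game iff $n=2$ and $k_1=k_2$.*

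*Proof.* By Theorem 4.1 we may assume that $d$ is even and the format is balanced. If $n=2$, then $k_1=k_2$ and $v(y)=My$ with $M$ generically invertible. This is the case treated in [3].

Let $n\ge3$. Pair the indices as $(1,2),(3,4),\dots$, and let $w(a)$ be the player of the partner of $a$. This map is counted by $D$. Some two pairs involve different sets of players. Choose $a$ from one and $b$ from the other, with $p(a)=p(b)$ if the two sets meet. Exchanging $w(a)$ and $w(b)$ gives a second map counted by $D$. Hence $\Lambda\ge1$. Since generically $f(0)\ne0$, Theorem 5.3 gives an open set of harmonic games with a second equilibrium. ∎

### 5.3 Arcs in binary games

In the binary format, $K=[-\frac12,\frac12]^n$.

**Theorem 5.5.** *A generic binary harmonic game with $n\ge3$ players has at most $nD_{n-1}$ arcs of equilibria. The bound is attained on a nonempty open set of harmonic games.*

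*Proof.* By Theorems 4.2 and 4.3, each of the $2n$ facets contains at most $D_{n-1}$ endpoints. This gives the bound.

For equality, take the data of Proposition 5.2, and let $\gamma_i\ne0$ be the root of $\ell_i$. For small $\eta>0$ define new variables and a new field by

$$y_i=\frac{\tilde y_i}{\eta+\tilde y_i/\gamma_i},\qquad \tilde v_i(\tilde y)=v_i(y)\prod_{l\ne i}(\eta+\tilde y_l/\gamma_l).$$

Each $\tilde v_i$ is multi-affine and independent of $\tilde y_i$. Moreover $\sum_i\tilde y_i\tilde v_i=\prod_l(\eta+\tilde y_l/\gamma_l)\sum_iy_iv_i=0$, so $\tilde v$ is harmonic.

As $\eta\to0$, both hyperplanes $\tilde y_i=\pm\frac12$ tend to $y_i=\gamma_i$. Each therefore meets $C$ transversally in $D_{n-1}$ real points. At these points the coordinates $y_l$, $l\ne i$, stay away from $\gamma_l$. Hence $\tilde y_l=\eta y_l/(1-y_l/\gamma_l)\to0$.

So every facet of $K$ contains $D_{n-1}$ zeros of $\tilde v$ in its relative interior. On the facet they are regular zeros of $(\tilde v_l)_{l\ne i}$, and so they persist. Every nearby generic harmonic game thus has $2nD_{n-1}$ endpoints. ∎

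### 5.4 Loops in binary games

**Theorem 5.6.** *Let $\lambda_n$ be the largest number such that a nonempty open set of binary $n$-player harmonic games has $\lambda_n$ loops of equilibria. For $n\ge6$,*

$$\binom{n-2}{2}\binom{n-3}{3}D_{n-4}\ \le\ \lambda_n\ \le\ \frac{n^2D_{n-1}+1}{2}.$$

*In particular, $\big(\frac1{12e}-o(1)\big)\,n\cdot n!\le\lambda_n\le\big(\frac1{2e}+o(1)\big)\,n\cdot n!$.*

*Proof of the upper bound.* Take a generic harmonic game. Let $\iota=1$ for odd $n$ and $\iota=0$ for even $n$. The derivative of $v$ embeds the normal bundle $\mathcal N_C$ as a subbundle of $\mathcal E|_C$. The quotient is a line bundle $Q$.

Differentiating (1) shows that $\sigma$ vanishes on $\mathcal N_C$, so it induces a map $Q\to\mathcal O_C(H)$. This map is onto away from $0$. If $0\in C$, it vanishes simply there, because the $y_a$ generate the maximal ideal of $0$. Hence $\deg Q=\Lambda-\iota$.

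We have $c_1(\mathcal E)=(n-1)H$, and the canonical class of $\mathbb P$ is $-2H$. Adjunction gives

$$\deg\omega_C=-2\Lambda+(n-1)\Lambda-(\Lambda-\iota)=(n-4)\Lambda+\iota.$$

Let $C$ have $\nu$ irreducible components, of genera $g_1,\dots,g_\nu$. They are disjoint, and $\nu\le\Lambda$ because $H$ is ample. A component not defined over $\mathbb R$ has no real points. Every loop is a connected component of $C(\mathbb R)$. By Proposition 2.3, the number of loops is therefore at most

$$\sum_j(g_j+1)=\tfrac12\deg\omega_C+2\nu\le\tfrac12(n\Lambda+1).$$

*Proof of the lower bound.* Put $m=n-1$. Proposition 5.1 gives a harmonic field $v'$ in $y_1,\dots,y_m$ such that $v'_1,\dots,v'_{m-1}$ and forms $y_l-\gamma_l$, $l\in[1,m]$, make up a split family. For $a\in[1,m]$ define

$$z_{a,l}=y_l-\gamma_l-\eta a\quad(l\in[1,m]\setminus\{a\}),\qquad g_a=\prod_{l}z_{a,l}-\rho\,\beta_a.$$

Here $\beta_a$ is the sum of all products of the $z_{a,l}$ that omit exactly two factors. We choose the positive parameters in the order $\eta$, then $\rho$, then $\varepsilon$ below, each sufficiently small. For $j\in[1,m-2]$ consider the set

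$$\Gamma_j=\{y\in\mathbb R^m:\ v'_1=\dots=v'_{j-1}=0,\ \ g_{j+1}=\dots=g_m=0\}.$$

*Step 1: hexagons in $\Gamma_j$ for $\rho=0$.* Choose:

- an index $b\in[j+1,m-1]$;
- a three-element set $T\subset[1,m]\setminus\{b,b+1\}$;
- an injection $w:[j+1,m]\setminus\{b,b+1\}\to[1,m]\setminus T$ with $w(a)\ne a$ for all $a$.

Put $J=T\cup\operatorname{im}w$, so that $|J|=m-j+1$. Choose also one of the real zeros $y^*$ that splitness supplies for the system

$$v'_1=\dots=v'_{j-1}=0,\qquad y_l=\gamma_l\quad(l\in J).$$

At $y^*$ we have $v'_j\ne0$, and $y^*_l\ne\gamma_l$ for $l\notin J$. Near $y^*$, the quantities $\xi_l=(y_l-\gamma_l)/\eta$, $l\in J$, are coordinates on $\{v'_1=\dots=v'_{j-1}=0\}$. For small $\eta$ this chart contains the box $[0,n]^J$. On the box, neither $v'_j$ nor any $z_{a,l}$ with $l\notin J$ vanishes. The boxes belonging to different pairs $(J,y^*)$ are disjoint.

Inside the box set $\xi_{w(a)}=a$ for all $a$ in the domain of $w$. Let $(\xi_l)_{l\in T}$ run over the six edges of $[b,b+1]^3$ on which one coordinate is $b$ and another is $b+1$. This is a closed hexagon in $\Gamma_j$. On it $g_j\ne0$, because all $\xi_l\ge j+1$.

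For fixed $j$, different choices give different hexagons. Indeed, a hexagon determines its box, its varying coordinates $T$, their range $[b,b+1]$, and the values of its constant coordinates.

*Step 2: the hexagons become loops.* At an interior point of an edge, each $g_a$ with $a>j$ has exactly one vanishing factor. These factors involve different coordinates, so the point is regular.

At a vertex, one polynomial $g_a$, with $a\in\{b,b+1\}$, has exactly two vanishing factors $z,z'$. The others still have one each. The other equations therefore define a smooth surface, depending smoothly on $\rho$, with coordinates $z,z'$.

At $z=z'=0$, the polynomial $\beta_a$ equals the product of the remaining factors of $g_a$, which is nonzero. So on this surface the equation $g_a=0$ has the form

$$zz'=\rho\,\psi(z,z',\rho),\qquad\psi\text{ smooth and positive}.$$

The two edges leave the vertex along the two positive half-axes if $a=b$, and along the two negative half-axes if $a=b+1$. For small $\rho>0$, the Morse lemma with parameters shows that the crossing resolves into two regular branches, one in each quadrant where $zz'>0$. One of these branches joins the two perturbed edges.

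Thus every hexagon deforms to a regular loop of $\Gamma_j$ on which $v'_jg_j\ne0$. As $\rho\to0$ the loop converges to its hexagon, so different hexagons give different loops.

*Step 3: lifting the loops.* Put $t=y_n$, and define the harmonic field

$$v_a=v'_a+\varepsilon^{-a}t\,g_a\quad(a\le m),\qquad v_n=-\sum_{a\le m}\varepsilon^{-a}y_ag_a.$$

Substitute $t=\varepsilon^j\theta$. As in (3), the normalized equations $v_1,\dots,v_m$ tend to $v'_a$ for $a<j$, to $v'_j+\theta g_j$, and to $\theta g_a$ for $a>j$.

Each loop of Step 2 lifts, by $\theta=-v'_j/g_j\ne0$, to a regular loop of this limit system. The lift persists for small $\varepsilon$. On it $t\ne0$, so $v_n=0$ as well. Loops with different $j$ have different orders of $t$ and are distinct. After rescaling, all these loops lie in the interior of $K$. They persist for all nearby harmonic fields.

*Step 4: counting.* There are $\binom{m-1}2$ pairs $(j,b)$, and $\binom{m-2}3$ sets $T$ for each pair.

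For fixed $w$, the number of points $y^*$ is the number of bijections $[1,j-1]\to[1,m]\setminus J$ without fixed points. Hence the pairs $(w,y^*)$ are as numerous as the bijections

$$[1,m]\setminus\{j,b,b+1\}\to[1,m]\setminus T$$

without fixed points. Both sets have $m-3$ elements, and the forbidden pairs $(a,a)$ form a partial matching between them. Extending it to a perfect matching shows that there are at least $D_{m-3}$ such bijections. Substituting $m=n-1$ gives the lower bound. ∎

**Remark 5.1.** Summing the McKelvey–McLennan bound over supports, as in [11, Section 5], shows that a generic binary game has at most $\sum_l\binom nl2^lD_{n-l}=\sum_{l=0}^nn!/l!<e\,n!$ equilibria. By Theorem 5.6, the number of components in a generic binary harmonic game can exceed this by a factor of order $n$.

### 5.5 Illustrative examples

**Example 5.7.** For three binary players, let $c_i=y_iv_i$ with

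$$v_1=y_3-y_2-6y_2y_3,\qquad v_2=y_1-y_3+12y_1y_3,\qquad v_3=y_2-y_1-6y_1y_2.$$

This game is pure harmonic. The real zeros of its field are

$$y=\Big(\frac1{s+6},\frac1s,\frac1{s-6}\Big),\qquad s\in(\mathbb R\cup\{\infty\})\setminus\{-6,0,6\}.$$

They lie in $K$ iff $s\in[-4,-2]$, $s\in[2,4]$ or $|s|\ge8$. So there are $3=3D_2$ arcs, the maximum allowed by Theorem 5.5. The third arc passes through the uniformly mixed profile at $s=\infty$, as Theorem 4.1(1) requires.

**Example 5.8.** The theorems give the following values.

| Format | $d$ | $D$ | Degree $\Lambda$ | Unique equilibrium |
|---|---|---|---|---|
| $(3,3)$ | 4 | 1 | 0 | generically |
| $(2,2,2)$ | 3 | 2 | 3 | never |
| $(2,2,2,2)$ | 4 | 9 | 8 | on an open set, not generically |
| $(3,3,3)$ | 6 | 10 | 9 | on an open set, not generically |
| $(2,2,2,2,2)$ | 5 | 44 | 45 | never |

## 6. Conclusion

The function that [13] attaches to an arbitrary game acts as an exact potential precisely at the equilibria of the game's harmonic projection. For a generic game of balanced format, these profiles form a smooth, possibly empty curve, together with one isolated point when $d$ is even. The curve has degree $D-(-1)^d$, and real equilibria can attain this number.

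We have counted arcs and loops only for binary games, and our two bounds on loops differ asymptotically by a factor of six. It remains open whether harmonic games can asymptotically attain Harnack's bound, and what the corresponding counts are in other formats.
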